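\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[shortlabels]{enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\re}{Re}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}[assumption]{Definition}
\newtheorem{theorem}[assumption]{Theorem}
\newtheorem{proposition}[assumption]{Proposition}
\newtheorem{lemma}[assumption]{Lemma}
\newtheorem{corollary}[assumption]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[assumption]{Remark}
\allowdisplaybreaks

\begin{document}
\title{Polynomial Koopman--Galerkin Models on Non-Invariant Boxes: Convergence, Divergence, and an Exact Law of Spurious Instability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Koopman--Galerkin models of high degree when trajectories can leave the modeling region. The region is a box with Lebesgue measure, and the dictionary consists of all polynomials of total degree at most $N$. For analytic vector fields, the models converge geometrically on an explicit short horizon. With inputs, the limit replaces the state-dependent step response by its average over the box. Analyticity cannot be weakened to any subexponential rate of polynomial approximation. For a Baire-generic smooth field that points out of the box somewhere, the predicted state exceeds $\exp(N^2/\log^2N)$ for infinitely many $N$. This happens at every positive rational time and from almost every initial state, even where the true trajectory never leaves the box. The instability obeys an exact law. If an analytic field with maximal outflow speed $v$ on the normalized box is perturbed by at most $e^{-\Lambda}$, where $\log N\ll\Lambda\ll N$, the worst-case spectral abscissa of its model is $(v+o(1))N^2/(2\Lambda)$. The spurious modes give a lower bound on the control effort in lifted $\mathcal H_\infty$ synthesis. We also prove generic divergence of two-step predictions in extended dynamic mode decomposition, for smooth maps that send part of the box outside it.
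\end{abstract}

\begin{IEEEkeywords}
Extended dynamic mode decomposition, Galerkin approximation, $\mathcal H_\infty$ control, Koopman theory, nonlinear systems, spurious eigenvalues.
\end{IEEEkeywords}

\section{Introduction}

A lifted linear model of a nonlinear system is usually refined by enlarging its dictionary. The history of Fourier series suggests caution, since best mean-square approximations of a continuous function need not converge at a given point. Lifted models have a further difficulty. The projected generator is exponentiated, so small projection errors can be amplified. We ask whether refinement works for polynomial dictionaries on a box that the dynamics do not preserve.

Extended dynamic mode decomposition (EDMD)~\cite{williams} and its generator version~\cite{klus} become Galerkin projections in the infinite-data limit. When the vector field is known, the projection can be computed directly, for example in a Legendre basis~\cite{arnas}. The standard justification for enlarging the dictionary is the convergence theorem of Korda and Mezi\'c~\cite{korda}. It assumes that the Koopman operator is bounded on the space where the projection is taken. For Lebesgue measure on a box, this requires the box to be mapped into itself.

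Control problems seldom meet this requirement. The plant may be unstable, and an admissible input may drive it out of the operating region. If one state is the derivative of another, no box centered at the origin is invariant, however well damped the plant is.

K\"urk\c{c}\"u, Phan, Zecevic, and Khanbaghi~\cite{source} recently based an $\mathcal H_\infty$ output-feedback design on nested Galerkin models of an actuator-augmented plant. Their guarantees hold at a fixed order, because the residual is retained exactly. Their example uses polynomials and Lebesgue measure on a non-invariant box. They compare several degrees and suggest products of state and actuator observables as the next enrichment. This raises three questions. Does the hierarchy converge? What is its limit? What happens to the synthesis problem along the way?

For the dictionary of all polynomials of total degree at most $N$, on a box with Lebesgue measure, we prove the following.
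\begin{enumerate}
\item[(i)] For an analytic field, the models converge geometrically on an explicit short horizon, with no invariance assumption. We identify the limit with inputs and its error (Theorem~\ref{thm:analytic} and Corollary~\ref{cor:limit}).

\item[(ii)] For an analytic field with maximal outflow speed $v$, perturbations of size $e^{-\Lambda}$ with $\log N\ll\Lambda\ll N$ produce the worst-case growth rate $(v+o(1))N^2/(2\Lambda)$. This holds both for the eigenvalues and for the predicted state (Theorem~\ref{thm:law}).

\item[(iii)] For a Baire-generic smooth field with outflow, the exactly computed models diverge superexponentially along a subsequence of degrees. They do so at each positive rational time and from almost every initial state. The same holds in classes defined by any subexponential approximation rate (Theorem~\ref{thm:generic}). Among such classes, analyticity is therefore the threshold for guaranteed short-time convergence.

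\item[(iv)] For these generic plants, the control gain needed per unit of unstructured lifted residual is unbounded in $N$ (Corollary~\ref{cor:hinf}). For a generic smooth map whose image meets both the interior and the exterior of the box, the two-step EDMD prediction is unbounded on a dense set of states (Theorem~\ref{thm:edmd}).
\end{enumerate}

\emph{Relation to prior work.}
Existing error analyses include one-step kernel estimates~\cite{koehne}, finite element estimates~\cite{zhang}, and exponential convergence for analytic expanding maps~\cite{wormell}. Spurious eigenvalues caused by a non-invariant \emph{dictionary} are studied in~\cite{colbrook,chen}. Those considered here are caused by a non-invariant \emph{region}. Obstructions to exact linear models with inputs are given in~\cite{heeg}, whereas Corollary~\ref{cor:limit} identifies the limit of the inexact ones.

The energy argument for invariant regions is classical~\cite{gottlieb}, and we include it for comparison. Our analytic result uses Ovsyannikov's method of scales~\cite{ovs}. Short-time convergence is also known for Carleman truncations~\cite{forets,amini}, which use Taylor expansion in place of orthogonal projection.

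The closest antecedent of (ii) is due to Trefethen and Trummer~\cite{tt}. They observed that rounding errors move the eigenvalues of a one-dimensional Legendre differentiation matrix, with a boundary condition, from size $N$ to size $N^2$. The explanation by resolvent growth is developed in~\cite{te}. A large resolvent shows sensitivity to arbitrary matrix perturbations. Here the perturbation must come from a vector field, and the resulting mode must be visible in the predicted state. Establishing both facts, in every dimension and with the sharp constant, is the main work. Divergence then follows by the classical condensation of singularities.

Section~\ref{sec:pre} fixes the model, and Section~\ref{sec:conv} proves convergence. Section~\ref{sec:law} establishes the instability law. Section~\ref{sec:div} treats divergence and synthesis. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:end} concludes.

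\section{Preliminaries}
\label{sec:pre}

\subsection{The Galerkin model}
Consider $\dot x=f(x,u)$ with $x\in\R^n$ and $u\in\R^m$. The autonomous case $m=0$ is allowed. Put $\xi=(x,u)$ and $d=n+m$. After rescaling the coordinates, the modeling region is $\Omega=[-1,1]^d$. A \emph{field} is a continuous map $f:\Omega\to\R^n$. It is \emph{analytic} if it extends analytically to a neighborhood of $\Omega$.

Let $\mu$ be normalized Lebesgue measure on $\Omega$. We write $\|\cdot\|$ for the norm of $L^2(\mu)$ and its operator norm, $|\cdot|_\infty$ for the maximum norm of a vector, and $\|\cdot\|_\infty$ for the uniform norm on $\Omega$. Let $\cP_N$ be the polynomials of total degree at most $N$, and let $\Pi_N$ be the orthogonal projection onto $\cP_N$. For $N\ge2$, define
\[
L_fq=f\cdot\nabla_xq,\qquad A_N(f)=\Pi_NL_f|_{\cP_N}.
\]
Let $\alpha_N(f)$ be the largest real part of an eigenvalue of $A_N(f)$. Acting componentwise on the coordinate functions $x$, set
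\begin{equation}
\begin{aligned}
X_N(t,\cdot\,;f)&=e^{tA_N(f)}x,\\
S_N(t;f)&=\int_\Omega D_uX_N(t,\xi;f)\,d\mu(\xi).
\end{aligned}
\end{equation}
We omit $f$ when it is clear.

These objects describe the nominal model of~\cite{source}. Take the second-order actuator
\begin{equation}
\ddot u+a_1\dot u+a_0u=a_0u_a,\qquad a_0,a_1>0.
\label{eq:act}
\end{equation}
Use the dictionary $\cP_N\oplus\operatorname{span}\{\dot u_1,\dots,\dot u_m\}$, with Lebesgue measure on the product of $\Omega$ and a centered box for $\dot u$.

\begin{lemma}
\label{lem:model}
When initialized by lifting the initial state, this Galerkin model predicts
\begin{equation}
\hat x_N(t)=X_N(t,\xi(0))+\int_0^tS_N(t-\tau)\dot u(\tau)\,d\tau .
\label{eq:model}
\end{equation}
\end{lemma}
\begin{proof}
The actuator equations are retained exactly. The derivative of $q\in\cP_N$ along the plant is $L_fq+D_uq\,\dot u$. The coordinates of $\dot u$ have mean zero and are independent of each other and of $\xi$. Thus the lifted state, viewed as a functional $\zeta_t$ on $\cP_N$, satisfies
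\begin{equation}
\dot\zeta_t(q)=\zeta_t(A_Nq)+\Bigl(\int_\Omega D_uq\,d\mu\Bigr)\dot u(t).
\label{eq:lifted}
\end{equation}
Integrate the derivative of $\tau\mapsto\zeta_\tau(e^{(t-\tau)A_N}x)$.
\end{proof}

\begin{definition}
The \emph{outflow speed} $v(f)$ is the larger of $0$ and
\[
\max\{\xi_if_i(\xi):\ \xi\in\Omega,\ 1\le i\le n,\ |\xi_i|=1\}.
\]
An \emph{outflow point} is a point $y\in\Omega$ with exactly one coordinate $y_i=\pm1$, where $i\le n$ and $v_y:=y_if_i(y)>0$.
\end{definition}

For a Lipschitz field, $v(f)=0$ means that the state box is forward invariant under each constant admissible input. If $v(f)>0$, the outflow points with $v_y>v(f)-\varepsilon$ contain a relatively open part of a face, for every $\varepsilon>0$.

Whenever it is defined, $\varphi_t$ denotes the flow of $\dot x=f(x,u)$, $\dot u=0$. Its state component is $X(t,\xi)$, so that $\partial_tX=L_fX$.

\subsection{Polynomial estimates}
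Positive constants $c$ and $C$ may change from line to line. They may depend on the fixed data, but not on $N$, the spectral parameter, or the polynomial being estimated. On $\cP_N$, the $L^2$ norm, the uniform norm, and any fixed $C^j$ norm agree up to factors $N^C$.

Let $P_j$ be the Legendre polynomials and $\phi_j=\sqrt{2j+1}\,P_j$. We use the following facts~\cite{szego}. First,
\begin{equation}
\phi_k'=\sum_{j<k,\ k-j\ \mathrm{odd}}\sqrt{(2j+1)(2k+1)}\,\phi_j.
\label{eq:der}
\end{equation}
Second, locally uniformly for $0<\theta<\pi$,
\begin{equation}
\phi_j(\cos\theta)=\frac{2\cos((j+\frac12)\theta-\frac\pi4)}{\sqrt{\pi\sin\theta}}+o(1).
\label{eq:darboux}
\end{equation}
On compact subsets of $(-1,1)$, one has
\begin{equation}
|\phi_j|\le C,\qquad|\phi_j'|\le Cj,\qquad\phi_j^2+\phi_{j+1}^2\ge c.
\label{eq:interior}
\end{equation}
Third, for $r\ge0$,
\[
P_j(\cosh r)=\frac1\pi\int_0^\pi\bigl(e^r\cos^2\tfrac\theta2+e^{-r}\sin^2\tfrac\theta2\bigr)^jd\theta.
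\]
Hence $P_j(\cosh r)$ is log-convex in $j$, and at this argument
\begin{equation}
1\le P_j/P_{j-1}\le e^r,\qquad P_j\ge e^{jr}/(2j+1).
\label{eq:outside}
\end{equation}

For an integer vector $k$, write $|k|=\sum_i|k_i|$. The products $\phi_k(\xi)=\prod_i\phi_{k_i}(\xi_i)$ form an orthonormal basis, and
\begin{equation}
|\phi_k(z)|\le(2|k|+1)^{d/2}e^{r|k|}\quad\text{if }|z|_\infty\le\cosh r.
\label{eq:growth}
\end{equation}
This bound also holds on the product of the filled complex ellipses with foci $\pm1$ and semimajor axis $\cosh r$. The kernel
\[
K_{N,y}=\sum_{|k|\le N}\phi_k(y)\phi_k
\]
satisfies $\langle q,K_{N,y}\rangle=q(y)$ for $q\in\cP_N$.

We need three more classical inequalities.

\emph{Markov's inequality.} If a real polynomial of degree at most $D$ is bounded by $H$ on $[-\delta_0,\delta_0]$, its coefficient of order $k$ has modulus at most $HD^{2k}\delta_0^{-k}$.

\emph{Remez's inequality}~\cite{bg}. For real $q\in\cP_N$ and a set $E\subset\Omega$ of positive measure,
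\[
\|q\|_\infty\le(4d/\mu(E))^N\sup\nolimits_E|q|.
\]

\emph{The two-constants theorem}~\cite{ransford}. Let $\Psi$ be holomorphic and bounded by $H$ on a closed disc centered at $0$. Let $J$ be a nondegenerate segment in the disc or an arc of its boundary. Then $|\Psi(0)|\le H^{1-\beta}(\max_J|\Psi|)^\beta$, where $\beta\in(0,1]$ depends only on $J$ and the disc.

\begin{definition}
Let $E_j(g)$ be the uniform distance from $g$ to $\cP_j$, with $E_{-1}(g)=\|g\|_\infty$. For $r\ge0$, set
\[
\begin{aligned}
[q]_r&=\sup_ke^{r|k|}|\langle q,\phi_k\rangle|,\\
M_r(f)&=\sum_{i=1}^n\sum_{\nu\in\mathbb Z^d}e^{r|\nu|}E_{|\nu|-1}(f_i).
\end{aligned}
\]
\end{definition}
By Bernstein's approximation theorem, $f$ is analytic exactly when $M_\rho(f)<\infty$ for some $\rho>0$. In that case, \eqref{eq:growth} shows that its Legendre series continues it to $|z|_\infty<\cosh\rho$. Flows of analytic fields always refer to this continuation.

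\begin{lemma}
\label{lem:scale}
For every field, $\|A_N(f)\|\le n(N+1)^2\|f\|_\infty$. For $r,\eta>0$,
\begin{align}
[L_fq]_r&\le\frac{3M_r(f)N}{r}[q]_r\qquad(q\in\cP_N),\label{eq:scaleN}\\
[L_fq]_r&\le\frac{3M_r(f)}{r\eta}[q]_{r+\eta}.\label{eq:scale}
\end{align}
\end{lemma}
\begin{proof}
The matrix \eqref{eq:der}, truncated at $N$, has Frobenius norm at most $(N+1)^2$. This proves the first bound.

Let $\mathbf e_i$ be the $i$th unit vector. Equation \eqref{eq:der} also gives
\[
|\langle\partial_iq,\phi_j\rangle|\le\sum_{l\ge1}3(|j|+l)\,|\langle q,\phi_{j+l\mathbf e_i}\rangle|.
\]
Bound $|j|+l$ by $N$ or by $e^{\eta(|j|+l)}/\eta$, and use $\sum_{l\ge1}e^{-rl}\le1/r$. This bounds $[\partial_iq]_r$ by $3N[q]_r/r$ or by $3[q]_{r+\eta}/(r\eta)$, respectively.

The product $\phi_j\phi_k$ is orthogonal to $\cP_{|j-k|-1}$ and has $L^1$ norm at most one. Hence $|\langle f_i\phi_j,\phi_k\rangle|\le E_{|j-k|-1}(f_i)$. Summing these entries with their weights and then summing over $i$ proves \eqref{eq:scaleN} and \eqref{eq:scale}.
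\end{proof}

\section{Convergence and the limiting model}
\label{sec:conv}

We first record the invariant case.

\begin{proposition}
\label{prop:invariant}
If $f\in C^\infty(\Omega)$ and $v(f)=0$, then for all $T,j>0$,
\[
\max_{0\le t\le T}\|X_N(t)-X(t)\|_{C^1(\Omega)}=O(N^{-j}).
\]
\end{proposition}
\begin{proof}
For real $q\in\cP_N$, integration by parts gives $2\langle A_Nq,q\rangle\le\|\operatorname{div}_xf\|_\infty\|q\|^2$, because the boundary term is nonpositive. Thus $\|e^{tA_N}\|\le e^{Ct}$. The flow is smooth on $[0,T]\times\Omega$, so
\[
(\partial_t-A_N)\Pi_NX=\Pi_NL_f(X-\Pi_NX)
\]
decays faster than every power of $N$. Variation of constants gives the same decay for $X_N-\Pi_NX$ in $L^2$, and hence in $C^1$.
\end{proof}

With outflow, this energy estimate is lost. Analyticity compensates for the loss during a short time.

\begin{theorem}
\label{thm:analytic}
Let $\rho>0$ and $0<M=M_\rho(f)<\infty$. Put $T_\rho=\rho^2/(300M)$. Then the flow from $\Omega$ exists on $[0,T_\rho]$, and
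\[
\max_{0\le t\le T_\rho}\|X_N(t)-X(t)\|_{C^1(\Omega)}\le Ce^{-\rho N/2}.
\]
\end{theorem}
\begin{proof}
Write $f_i$ as the telescoping sum of its best uniform approximants. The term of degree $j$ is at most $2E_{j-1}(f_i)$ on $\Omega$. Chebyshev's growth inequality on lines through the origin then gives $|f_i(z)|\le2M$ for real $|z|_\infty<\cosh\rho$. Since $\cosh\rho-1\ge\rho^2/2$, the flow from $\Omega$ stays in that box for $|t|\le2T_\rho$.

Let $h$ be a state coordinate. Apply \eqref{eq:scale} $j$ times, with $\eta=\rho/(4j)$ and all indices in $[\rho/4,\rho]$. This gives
\[
[L_f^jh]_{\rho/4}\le(48Mj/\rho^2)^j[h]_\rho .
\]
Next use the identity
\[
L_f^jh-A_N^jh=\sum_{i=0}^{j-1}(\Pi_NL_f)^i(I-\Pi_N)L_f^{j-i}h .
\]
The projection $\Pi_N$ is a contraction in every norm $[\cdot]_r$, and
\[
[(I-\Pi_N)q]_r\le e^{-\rho N/2}[q]_{r+\rho/2}.
\]
In each summand, spend a total of $\rho/4$ on the $j$ factors $L_f$ and $\rho/2$ on $I-\Pi_N$. We obtain
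\[
[L_f^jh-A_N^jh]_{\rho/4}\le j(48Mj/\rho^2)^je^{-\rho N/2}[h]_\rho.
\]
Since $j^j\le e^jj!$ and $48e/300<1/2$, the series $\sum_jt^jL_f^jh/j!$ converges for $|t|\le2T_\rho$. It is the Taylor series in time of the analytic function $h(\varphi_t\xi)$, and therefore equals it. For $t\le T_\rho$, it differs from $e^{tA_N}h$ by at most $2e^{-\rho N/2}[h]_\rho$ in $[\cdot]_{\rho/4}$. This norm dominates the $C^1$ norm.
\end{proof}

\begin{corollary}
\label{cor:limit}
Assume the hypotheses of Proposition~\ref{prop:invariant} with any $T$, or those of Theorem~\ref{thm:analytic} with $T=T_\rho$. Put $S(t)=\int_\Omega D_uX(t,\xi)\,d\mu$. Along any plant trajectory with $u\in C^1$ that stays in $\Omega$ on $[0,T]$, the error $x(t)-\hat x_N(t)$ converges uniformly to
\begin{equation}
\int_0^t\bigl[D_uX(t-\tau,\xi(\tau))-S(t-\tau)\bigr]\dot u(\tau)\,d\tau .
\label{eq:floor}
\end{equation}
\end{corollary}
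\begin{proof}
Since $\partial_tX=L_fX$, the derivative of $X(t-\tau,\xi(\tau))$ in $\tau$ is $D_uX(t-\tau,\xi(\tau))\dot u(\tau)$. Integrate this identity, subtract \eqref{eq:model}, and use the $C^1$ convergence.
\end{proof}

The limit is exact for constant inputs. For varying inputs, it replaces the local step response $D_uX$ by its mean. The error \eqref{eq:floor} remains even though the dictionary eventually contains every state--input monomial.

\section{The exact law of spurious instability}
\label{sec:law}

In this section $f$ is a fixed nonzero analytic field, $M=M_\rho(f)<\infty$, $v=v(f)$, and $R(s)=(sI-A_N(f))^{-1}$. A positive sequence $\Lambda=\Lambda_N$ is called \emph{intermediate} if
\[
\Lambda_N/\log N\to\infty,\qquad\Lambda_N/N\to0.
\]

\subsection{Resolvent growth}
For large $s$, the Galerkin resolvent solves the exact transport equation with a controlled extra source. It can therefore be evaluated along trajectories, including their portions outside $\Omega$.

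\begin{lemma}
\label{lem:res}
For $|s|\ge6MN/\rho$, the resolvent exists and
\begin{equation}
\|R(s)\|\le N^Ce^{6MN^2/|s|}.
\label{eq:crude}
\end{equation}
For every $\varepsilon>0$ there is $C_1$ such that
\begin{equation}
\|R(s)\|\le N^C\exp\frac{(v+\varepsilon)N^2}{2\re s}\qquad(\re s\ge C_1N).
\label{eq:sharp}
\end{equation}
\end{lemma}
\begin{proof}
For $6MN/|s|\le r\le\rho$, \eqref{eq:scaleN} and the Neumann series give $[R(s)q]_r\le2[q]_r/|s|$. On $\cP_N$ we have $[q]_0\le[q]_r\le e^{rN}[q]_0$. The smallest allowed $r$ gives \eqref{eq:crude}.

Put $\psi=R(s)q$ and $\Delta=(I-\Pi_N)L_f\psi$. Then
\begin{equation}
(s-L_f)\psi=q-\Delta.
\label{eq:transport}
\end{equation}
Taking $r=\rho$ above gives $[\Delta]_\rho\le[L_f\psi]_\rho\le[q]_\rho$. Hence
\begin{equation}
|\langle\Delta,\phi_k\rangle|\le[q]_0\,e^{-\rho(|k|-N)}\qquad(|k|>N).
\label{eq:tail}
\end{equation}
By \eqref{eq:growth}, for $0\le r\le\rho/2$ and $|z|_\infty\le\cosh r$,
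\begin{equation}
|(q-\Delta)(z)|\le N^Ce^{Nr}\|q\|.
\label{eq:source}
\end{equation}
Identity \eqref{eq:transport} extends analytically to these points. For $\xi\in\Omega$ and a sufficiently small fixed $\tau>0$, it yields
\begin{equation}
\psi(\xi)=\int_0^\tau e^{-st}(q-\Delta)(\varphi_t\xi)\,dt+e^{-s\tau}\psi(\varphi_\tau\xi).
\label{eq:char}
\end{equation}
By \eqref{eq:growth} and \eqref{eq:crude}, the last term has modulus at most
\begin{equation}
N^Ce^{3\rho N/2-\tau\re s}\|q\|.
\label{eq:end}
\end{equation}

Decrease $\tau$ so that $|\varphi_t\xi|_\infty\le1+(v+\varepsilon)t$ for $t\le\tau$. This is possible by uniform continuity: a coordinate can exceed one in modulus only while the trajectory is close to the corresponding face. Since $\cosh r\ge1+r^2/2$, the integrand in \eqref{eq:char} is at most
\[
N^C\|q\|\exp\bigl(N\sqrt{2(v+\varepsilon)t}-t\re s\bigr).
\]
The maximum of this exponent over $t\ge0$ is $(v+\varepsilon)N^2/(2\re s)$. Choosing $C_1\ge\max\{6M/\rho,2\rho/\tau\}$ also controls \eqref{eq:end}.
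\end{proof}

\subsection{A rank-one perturbation of the vector field}
Fix an outflow point $y$, and define
\begin{equation}
g_{N,y}=f(y)K_{2N,y},\qquad\lambda(q)=f(y)\cdot\nabla_xq(y).
\end{equation}
The field $g_{N,y}$ has degree at most $2N$, and $c\le\|g_{N,y}\|_\infty\le N^C$. For real $q,\tilde q\in\cP_N$, the reproducing property gives $\langle L_{g_{N,y}}q,\tilde q\rangle=\lambda(q)\tilde q(y)$. Therefore
\begin{equation}
A_N(g_{N,y})q=\lambda(q)K_{N,y}.
\label{eq:rankone}
\end{equation}
This perturbation acts like an error in one velocity sample at $y$. Its loop gain is
\[
F(s)=\lambda(R(s)K_{N,y}).
\]
The next lemma shows that this single number grows at the rate allowed by the local outflow speed.

\begin{lemma}
\label{lem:gain}
If $s=s_N$ is real and $N^2/s_N$ is intermediate, then
\[
F(s)\ge\exp\frac{(v_y-o(1))N^2}{2s}.
\]
\end{lemma}
\begin{proof}
Relabel and reflect the coordinates so that $y=(1,y')$. Use the notation of Lemma~\ref{lem:res} with $q=K_{N,y}$. For $0<t\le\tau$, write
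\[
z=\varphi_t(y)=(\cosh r,z').
\]
For small $\tau$, we have $r^2=2v_yt+O(t^2)$ and $|z'-y'|_\infty\le Cr^2$. The point $z'$ stays in a fixed compact subset of $(-1,1)^{d-1}$. Abbreviate $P_j=P_j(\cosh r)$. We claim that, for a sufficiently small fixed $\tau$ and all large $N$,
\begin{equation}
(K_{N,y}-\Delta)(z)\ge P_N\quad\text{if }r\ge8N^{-1}\log N.
\label{eq:positive}
\end{equation}

For such $r$ and $j\ge N/3$, log-convexity and \eqref{eq:outside} give
\[
P_j/P_{j-1}\ge P_j^{1/j}\ge e^r(2j+1)^{-1/j}\ge e^{r/2}.
\]
All the ratios lie in $[1,e^r]$. Consequently,
\begin{equation}
e^{-rl}\le P_{N-l}/P_N\le e^{-rl/4}\qquad(0\le l\le N).
\label{eq:ratio}
\end{equation}

Put $\kappa_l(z')=\sum_{|k'|\le l}\phi_{k'}(y')\phi_{k'}(z')$, with $\kappa_l=1$ if $d=1$. Then
\[
K_{N,y}(z)=\sum_{l=0}^N(2N-2l+1)P_{N-l}\,\kappa_l(z').
\]
The bounds \eqref{eq:interior} imply
\[
\begin{aligned}
\kappa_l(y')&\ge c(l+1)^{d-1},\\
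|\kappa_l(z')-\kappa_l(y')|&\le Cr^2(l+1)^d .
\end{aligned}
\]
With $z'$ replaced by $y'$, all terms in the sum are positive. By \eqref{eq:ratio}, those with $l\le1/r\le N/2$ contribute at least $cNP_Nr^{-d}$. The replacement changes the sum by at most
\[
CNP_Nr^2\sum_{l\ge0}(l+1)^de^{-rl/4}\le CNP_Nr^{1-d}.
\]

It remains to bound $\Delta(z)$. We have $[K_{N,y}]_0\le C\sqrt N$. For $k=(k_1,k')$ with $|k|=N+j$, equations \eqref{eq:interior}, \eqref{eq:outside}, and \eqref{eq:ratio} give
\[
|\phi_k(z)|\le C\sqrt{N+j}\;e^{rj-r|k'|/4}P_N .
\]
Insert this into \eqref{eq:tail}, and sum over $k'$ and $j\ge1$ with $r\le\rho/2$. The result is $|\Delta(z)|\le CNP_Nr^{1-d}$. Thus
\[
(K_{N,y}-\Delta)(z)\ge NP_Nr^{-d}(c-Cr).
\]
The constants do not change when $\tau$ is decreased. This proves \eqref{eq:positive}.

Now evaluate \eqref{eq:char} at $y$. The times with $r<8N^{-1}\log N$ contribute $O(N^C)$, by \eqref{eq:source}. The terminal term tends to zero, by \eqref{eq:end}. The rest of the integrand is positive. Retain only the interval
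\[
[t_*,t_*+1/s],\qquad t_*=\frac{v_yN^2}{2s^2}\to0.
\]
On this interval $r\ge(1-o(1))v_yN/s$, so \eqref{eq:positive} applies and
\[
Nr-st\ge(v_y-o(1))N^2/(2s).
\]
By \eqref{eq:outside}, $\psi(y)\ge\exp((v_y-o(1))N^2/(2s))$. Finally, \eqref{eq:transport} and \eqref{eq:source} give $F(s)=s\psi(y)+O(N^C)$.
\end{proof}

An unstable eigenvalue need not be visible in a prescribed output. To show that the predictions grow, we extract a term of high order in the perturbation parameter.

\begin{proposition}
\label{prop:amp}
Let $v>0$, $t>0$, and $0<\eta<1/3$, and let $\Lambda$ be intermediate. Let $y$ be an outflow point with $v/v_y$ sufficiently close to one, depending only on $\eta$. Fix $i\le n$ with $f_i(y)\ne0$. Suppose that, for infinitely many $N$, real linear functionals $\ell_N$ on $\cP_N$ satisfy
\[
\|\ell_N\|\le N^C,\qquad|\ell_N(K_{N,y})|\ge1.
\]
For all sufficiently large such $N$, there are a real multiple $g$ of $g_{N,y}$ and a time $t_N$ with $\|g\|_\infty\le e^{-\Lambda}$, $|t_N-t|\le2\eta t$, and
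\[
\log\bigl|\ell_N(e^{t_NA_N(f+g)}x_i)\bigr|\ge(1-3\eta)\frac{tvN^2}{2\Lambda}.
\]
\end{proposition}
\begin{proof}
Put $s_0=v_yN^2/(2\Lambda)$ and $k=\lfloor ts_0/\Lambda\rfloor$. Since $\Lambda=o(N)$, we have $k\to\infty$, $\Lambda=o(s_0)$, and $k\Lambda=(t+o(1))s_0$. Expand
\[
\ell_N\bigl(e^{\tau A_N(f+\delta g_{N,y})}x_i\bigr)=\sum_{j\ge0}c_j(\tau)\delta^j.
\]
By \eqref{eq:rankone}, the Laplace transform of $c_k$ is
\[
\hat c_k(s)=a(s)F(s)^{k-1}b(s),
\]
where $a(s)=\ell_N(R(s)K_{N,y})$ and $b(s)=\lambda(R(s)x_i)$.

\emph{Step 1: The transform is large.}
Consider $s^2a(s)b(s)$ as a function of $w=s_0/s$. By \eqref{eq:crude} and the maximum principle, it is holomorphic and bounded by $e^{C\Lambda}$ on $|w|\le2$. Its value at $w=0$ is $\ell_N(K_{N,y})f_i(y)$. For each fixed $\varepsilon\in(0,1)$, the two-constants theorem gives a point of $[1-\varepsilon,1]$ where its modulus is at least $e^{-C_\varepsilon\Lambda}$.

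Let $\varepsilon$ tend to zero sufficiently slowly with $N$. We obtain a real $s=(1+o(1))s_0$ with $|a(s)b(s)|\ge e^{-o(s_0)}$. Lemma~\ref{lem:gain} now gives
\begin{equation}
\Bigl|\int_0^\infty e^{-s\tau}c_k(\tau)\,d\tau\Bigr|\ge e^{(t-o(1))s_0}.
\label{eq:laplace}
\end{equation}

\emph{Step 2: The large values occur near $t$.}
For fixed $\theta>0$, invert the transform along the boundary of
\[
\{z\in\mathbb C:\ |z|\le N^2,\ \re z\le\theta s_0\}.
\]
This contour encloses the spectrum of $A_N(f)$. On it, use $|\hat c_k|\le(N^C\|R\|)^{k+1}$, with \eqref{eq:crude} on the arc and \eqref{eq:sharp} on the vertical segment. Uniformly for $\tau\ge0$,
\[
|c_k(\tau)|\le\exp\Bigl[s_0\Bigl(\theta\tau+\frac{vt}{v_y\theta}+o(1)\Bigr)\Bigr].
\]
Use $\theta=1-\eta$ for $\tau\ge(1+2\eta)t$, and $\theta=1+\eta$ for $\tau\le(1-2\eta)t$. These parts of \eqref{eq:laplace} are at most $\exp((\beta_\pm t+o(1))s_0)$, where
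\[
\begin{aligned}
\beta_+&=\frac{v/v_y}{1-\eta}-\eta(1+2\eta),\\
\beta_-&=\frac{v/v_y}{1+\eta}+\eta(1-2\eta).
\end{aligned}
\]
Both numbers are less than one when $v/v_y=1$, and hence when this ratio is sufficiently close to one. These parts are therefore negligible. It follows that some $t_N$ with $|t_N-t|\le2\eta t$ satisfies
\begin{equation}
|c_k(t_N)|\ge\exp\bigl((2-2\eta-o(1))ts_0\bigr).
\label{eq:ck}
\end{equation}

\emph{Step 3: A real perturbation realizes the growth.}
Put $\delta_0=e^{-\Lambda}/\|g_{N,y}\|_\infty$. Lemma~\ref{lem:scale} and Cauchy's estimate on $|\delta|=e\delta_0$ give
\[
|c_j(t_N)|\delta_0^j\le e^{CN^2-j}.
\]
The Taylor polynomial of degree $N^3\ge k$ thus has error less than one on $[-\delta_0,\delta_0]$. By Markov's inequality,
\[
\max_{-\delta_0\le\delta\le\delta_0}\Bigl|\sum_jc_j(t_N)\delta^j\Bigr|
\ge N^{-6k}\delta_0^k|c_k(t_N)|-1.
\]
Since $\log N=o(\Lambda)$, we have $N^{-6k}\delta_0^k=e^{-(t+o(1))s_0}$. Combine this with \eqref{eq:ck}, and require $v_y/v>(1-3\eta)/(1-2\eta)$.
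\end{proof}

\begin{theorem}
\label{thm:law}
Let $f$ be analytic, let $\Lambda_N$ be intermediate, and let $T>0$. With suprema over all fields $g$ satisfying $\|g\|_\infty\le e^{-\Lambda_N}$,
\begin{equation}
\sup_g\alpha_N(f+g)=(v(f)+o(1))\frac{N^2}{2\Lambda_N},
\label{eq:law1}
\end{equation}
and
\begin{multline}
\sup_g\max_{0\le t\le T}\log\|X_N(t,\cdot\,;f+g)\|_\infty\\
=(v(f)+o(1))\frac{TN^2}{2\Lambda_N}.
\label{eq:law2}
\end{multline}
Both formulas remain true if $g$ is restricted to polynomial fields of degree at most $2N$.
\end{theorem}
\begin{proof}
The case $f=0$ follows from Lemma~\ref{lem:scale}. Otherwise, fix $\varepsilon>0$ and put $\sigma=(v+2\varepsilon)N^2/(2\Lambda)$. For large $N$, Lemmas~\ref{lem:scale} and~\ref{lem:res} give $\|R(s)A_N(g)\|\le1/2$ throughout $\re s\ge\sigma$. The perturbed resolvent exists there and is bounded by $e^\Lambda$. Hence $\alpha_N(f+g)<\sigma$.

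Integrate the perturbed resolvent around $\{|s|\le CN^2,\ \re s\le\sigma\}$, with $CN^2\ge2\|A_N(f+g)\|$. This gives
\[
\|e^{tA_N(f+g)}\|\le N^Ce^{\Lambda+\sigma t}.
\]
Since $\Lambda=o(N^2/\Lambda)$, both upper bounds follow.

The left sides are nonnegative, because $A_N1=0$ and $X_N(0,\cdot)=x$. This settles $v=0$. If $v>0$, choose an outflow point $y$ and $0<\varepsilon<v_y$. Set $s=(v_y-\varepsilon)N^2/(2\Lambda)$ and
\[
g=g_{N,y}/F(s).
\]
Lemma~\ref{lem:gain} gives $\|g\|_\infty\le e^{-\Lambda}$ for large $N$. By \eqref{eq:rankone}, $R(s)K_{N,y}$ is an eigenvector of $A_N(f+g)$ with eigenvalue $s$. Letting $v_y\to v$ and $\varepsilon\to0$ proves \eqref{eq:law1}.

For \eqref{eq:law2}, apply Proposition~\ref{prop:amp} with $t=T/(1+2\eta)$. Let $i$ be the coordinate normal to the face, and let $\ell_N$ be evaluation at $y$. Then $\ell_N(K_{N,y})=K_{N,y}(y)\ge1$. Finally let $\eta\to0$.
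\end{proof}

\section{Generic divergence and $\mathcal H_\infty$ synthesis}
\label{sec:div}

\subsection{Divergence of the exactly computed models}
Theorem~\ref{thm:law} uses a different perturbation at each degree. A single nonanalytic field can contain such perturbations at infinitely many degrees.

\begin{assumption}
\label{ass:space}
The sequence $\Lambda_N$ is intermediate. The Fr\'echet space $\cF$ of fields embeds continuously in $C(\Omega,\R^n)$ and contains the polynomial fields as a dense subspace. Each continuous seminorm on $\cF$ is at most $e^{o(\Lambda_N)}\|\cdot\|_\infty$ on polynomial fields of degree at most $2N$.
\end{assumption}

The spaces $C^j$ and $C^\infty$ satisfy this assumption with $\Lambda_N=\log^2N$. So does the Banach space with norm
\begin{equation}
\sum_{i=1}^n\sum_{j\ge0}e^{\omega(j)}E_{j-1}(f_i),
\label{eq:omega}
\end{equation}
for any nonnegative nondecreasing $\omega(j)=o(j)$, with $\Lambda_N=\sqrt{N(\omega(2N)+\log N)}$. In that space, the best uniform approximants converge in norm by dominated convergence. The excluded rate $\omega(j)=\rho j$ gives analytic fields.

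A set is \emph{residual} if it contains a countable intersection of dense open sets. Its elements are called generic.

\begin{theorem}
\label{thm:generic}
Under Assumption~\ref{ass:space}, every $f$ in a residual subset of the open set $\{f\in\cF:v(f)>0\}$ has the following properties.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item For infinitely many $N$, $\alpha_N(f)>N^2/\Lambda_N$.
\item For every rational $t>0$, every $i\le n$, and almost every $\xi\in\Omega$,
\[
|X_{N,i}(t,\xi;f)|>\exp(N^2/\Lambda_N)
\]
for infinitely many $N$.
\item If $m\ge1$, then for every rational $t>0$, each entry of $S_N(t;f)$ exceeds $\exp(N^2/\Lambda_N)$ in modulus for infinitely many $N$.
\end{enumerate}
\end{theorem}
\begin{proof}
For any fixed $\gamma>0$, polynomial fields of degree at most $2N$ and uniform norm at most $e^{-\gamma\Lambda_N}$ tend to zero in $\cF$. Also, $A_N(f)$ depends continuously on $f\in\cF$ for fixed $N$.

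For each $N_0$, the set of fields with $\alpha_N>N^2/\Lambda_N$ for some $N\ge N_0$ is open. To see that it is dense in $\{v>0\}$, apply Theorem~\ref{thm:law} to a polynomial field $f$, with the sequence $\gamma\Lambda_N$ and $\gamma<v(f)/2$. Intersecting over $N_0$ proves (i).

Next fix $t$, $i$, and $N_0$. Consider the open set of fields for which
\begin{equation}
\|X_{N,i}(t,\cdot)\|_\infty>\exp(2N^2/\Lambda_N)
\label{eq:big}
\end{equation}
for some $N\ge N_0$. Any nonempty open subset $\mathcal O$ of $\{v>0\}$ contains a polynomial field $f$ whose component $f_i$ does not vanish identically on any face. Choose $\eta<1/6$ and a neighborhood $\mathcal V$ of zero so that
\[
\theta(f+g)\in\mathcal O\quad\text{for }|\theta-1|\le2\eta,\ g\in\mathcal V.
\]
Choose an outflow point $y$ as in Proposition~\ref{prop:amp}. Apply that proposition with evaluation at $y$ and the sequence $\gamma\Lambda_N$, where $\gamma<tv(f)/8$. For large $N$, the field
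\[
\tilde f=(t_N/t)(f+g)
\]
lies in $\mathcal O$. Since $tA_N(\tilde f)=t_NA_N(f+g)$, it satisfies \eqref{eq:big}. The open set is therefore dense.

Intersect over $N_0$, $i$, and rational $t$. For each field in the intersection, \eqref{eq:big} holds infinitely often. At those degrees, Remez's inequality gives
\[
\mu\bigl\{\xi:|X_{N,i}(t,\xi)|\le e^{N^2/\Lambda_N}\bigr\}\le4d\,e^{-N/\Lambda_N}\to0.
\]
Pass to a subsequence on which these measures are summable. The Borel--Cantelli lemma proves (ii).

For (iii), repeat the density argument with $\ell_N(q)=\int_\Omega\partial_{u_j}q\,d\mu$. Choose $y$ so that also $y_{n+j}\ne0$. Then
\[
\ell_N(K_{N,y})=\sum_{l\le N,\ l\ \mathrm{odd}}\sqrt{2l+1}\,\phi_l(y_{n+j}).
\]
By \eqref{eq:darboux}, $\phi_l(y_{n+j})$ does not tend to zero along odd $l$. These partial sums are thus unbounded, and Proposition~\ref{prop:amp} applies along infinitely many $N$.
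\end{proof}

\begin{remark}
A model built on $\Omega$ cannot be expected to follow a nonanalytic trajectory after it exits. Part (ii) shows a different failure. The growth created at the boundary is faster than exponential in $N$, and a polynomial of degree $N$ cannot confine such growth to a small set. It therefore corrupts the predictions of trajectories that stay inside. The rate $\exp(N^2/\log^2N)$ is close to the universal upper bound $N^Ce^{CtN^2}$ from Lemma~\ref{lem:scale}.
\end{remark}

\subsection{Consequences for feedback design}
Let $m\ge1$, and write \eqref{eq:act} and \eqref{eq:lifted} in Legendre coordinates. The scalar residual enclosure of~\cite{source} adds an input $\sigma_Nw_c$ to the non-actuator coordinates, where $\sigma_N$ bounds the residual.

\begin{corollary}
\label{cor:hinf}
Fix a field $f$. Whenever $\alpha_N(f)\ge N$, every linear time-invariant controller that internally stabilizes this model satisfies
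\[
\|T_{u_aw_c}\|_{\mathcal H_\infty}\ge c\,\sigma_N\,\alpha_N(f)/N,
\]
where $T_{u_aw_c}$ is the closed-loop map from $w_c$ to $u_a$. This holds even if the whole lifted state is measured. For a generic $C^\infty$ plant with $v(f)>0$, the bound is at least $c\,\sigma_NN/\log^2N$ for infinitely many $N$.
\end{corollary}
\begin{proof}
Let $A_Nq=sq$ with $q\ne0$ and $\re s=\alpha_N$. Write $q=q_0+p^\top u$, where $q_0$ is orthogonal to the input coordinates. Since $A_Nu=0$, we have $sq=A_Nq_0$. Thus $q_0\ne0$, and Lemma~\ref{lem:scale} gives $|p|_\infty\le C\|q\|\le CN\|q_0\|$.

By \eqref{eq:der}, the functional $\int D_u(\cdot)\,d\mu$ has norm at most $CN$ on $\cP_N$. Hence the row vector
\[
\ell=\int D_uq\,d\mu=\int D_uq_0\,d\mu+p^\top
\]
has norm at most $CN\|q_0\|$.

Let $\mathbf q_0$ be the Legendre coefficient vector of $q_0$. The modal coordinate $z=\zeta_t(q)$ obeys
\[
\dot z=sz+\ell\dot u+\sigma_N\mathbf q_0^\top w_c .
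\]
Internal stability requires the transfer function of the forcing term to vanish at $s$:
\[
\frac{a_0s}{s^2+a_1s+a_0}\,\ell\,T_{u_aw_c}(s)=-\sigma_N\mathbf q_0^\top.
\]
The scalar factor has modulus at most $C/|s|$. Taking norms and using the maximum principle proves the bound. The last assertion is Theorem~\ref{thm:generic}(i).
\end{proof}

\begin{remark}
\label{rem:fix}
Prediction can be repaired before the projection is taken. Let $f$ be smooth, and let a smooth cutoff $\chi(x)$ vanish on the boundary of the state box and equal one on a smaller box. Then $v(\chi f)=0$, so Proposition~\ref{prop:invariant} applies to $\chi f$. Its constant-input predictions converge to the true trajectories for as long as these remain in the smaller box.
\end{remark}

\subsection{Discrete time}
Let $m=0$ and $\Phi:\Omega\to\R^n$. Polynomial EDMD with infinitely many uniformly distributed samples gives the operator $\cK_Nq=\Pi_N(q\circ\Phi)$ on $\cP_N$~\cite{korda}. For smooth $\Phi$, the one-step prediction $\cK_Nx=\Pi_N\Phi$ converges uniformly. The second step can already fail.

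\begin{theorem}
\label{thm:edmd}
Let $\mathcal U\subset C^\infty(\Omega,\R^n)$ be the open set of maps whose image meets both the interior and the complement of $\Omega$. For every $\Phi$ in a residual subset of $\mathcal U$,
\[
\sup_N|(\cK_N^2x)(\xi)|_\infty=\infty
\]
for every $\xi$ in a residual subset of $\Omega$.
\end{theorem}

The proof appears in the Appendix.

\section{Examples}
\label{sec:ex}

\subsection{The analytic horizon}
Let $\rho_0,\varepsilon>0$, and consider
\[
\dot x_1=1,\qquad\dot x_2=g(x_1)=\frac{\varepsilon}{x_1^2+\sinh^2\rho_0}.
\]
The flow is analytic and exists for all real times. The Galerkin prediction is explicit:
\[
X_{N,2}(t,x)=x_2+\int_0^t(\Pi_Ng)(x_1+\tau)\,d\tau.
\]
The poles of $g$ give $\limsup_N|\langle g,\phi_N\rangle|^{1/N}=e^{-\rho_0}$~\cite[Ch.~9]{szego}. By \eqref{eq:outside}, the differences between successive predictions at $x_1=1$ are unbounded whenever $t>\cosh\rho_0-1$.

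For small $\varepsilon$, we have $M_{\rho_0/2}(f)\le2$. Since $\cosh\rho_0-1\sim\rho_0^2/2$, the order $\rho^2/M$ in Theorem~\ref{thm:analytic} cannot be improved as $\rho\to0$.

\subsection{A damped oscillator}
Consider $\dot x_1=x_2$, $\dot x_2=-x_1-x_2$ on $[-1,1]^2$. Every Galerkin model is exact, and $v=1$. By Theorem~\ref{thm:law}, perturbations of size $e^{-\sqrt N}$ produce the worst-case spectral abscissa $(\frac12+o(1))N^{3/2}$.

A strict quadratic Lyapunov function gives an ellipse inside the box that is forward invariant for all sufficiently $C^1$-close fields. By Theorem~\ref{thm:generic}, a generic smooth field among these has unbounded predictions from almost every point of this ellipse.

\subsection{The cart--pendulum}
The cart--pendulum in~\cite{source} is analytic and is modeled on $|x_1|\le0.75$, $|x_2|\le0.5$, and $|u|\le100$. At $(x_1,x_2,u)=(0,0.5,-100)$, its angular acceleration is $(50-5/9)/0.55>89.8$. After rescaling to $\Omega$, this gives $v>179$.

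Its full polynomial hierarchy in $(x,u)$ therefore converges for a short time to the model of Corollary~\ref{cor:limit}. It is also subject to Theorem~\ref{thm:law}, with leading constant $v/2>89$. Neither statement affects the fixed-degree certificates in~\cite{source}.

\section{Conclusion}
\label{sec:end}

For polynomial Koopman--Galerkin models on a box with Lebesgue measure, three regimes have been identified. Smooth fields without outflow give convergence on every finite horizon. Analytic fields give convergence on a short horizon, with a sensitivity whose exact leading rate is set by the outflow speed. Generic smooth fields with outflow give superexponential divergence almost everywhere. Raising the degree is thus not a reliable refinement unless the boundary is treated, for example as in Remark~\ref{rem:fix}.

The divergence results concern Baire-generic fields and subsequences of degrees. We have not shown that every nonanalytic field diverges. The instability law is asymptotic and gives no numerical threshold at low degree. Other regions, weights, and dictionaries remain to be treated, as does the long-time behavior for a prescribed nonlinear polynomial field.

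\appendix[Proof of Theorem~\ref{thm:edmd}]
Fix a nondegenerate box $B\subset\Omega$ and $H>0$. The set of maps with $\max_B|\cK_N^2x|_\infty>H$ for some $N$ is open. We show that it is dense in $\mathcal U$.

Let $\Phi\in\mathcal U$ be a polynomial map of degree $D$. By connectedness, some interior point $y$ has $\Phi(y)\in\partial\Omega$. Relabel the coordinates so that $\Phi(y)=(\pm1,z')$. Choose a compact interval $J$ just outside $[-1,1]$, arbitrarily close to this endpoint. A small constant shift of $\Phi$ can place $\Phi(y)$ at any point of $J\times\{z'\}$.

Take $N\to\infty$ along degrees with $|\phi_N(y_1)|\ge c$, as allowed by \eqref{eq:interior}. Put $K=K_{N,y}$. The coefficient of $x_1^N$ in $K$ is $\phi_N(y_1)$ times the leading coefficient of $\phi_N$. It is independent of the other variables and has modulus at least $c2^N$.

Let $q$ be $K(\cdot,x')$ or $\partial_1K(\cdot,x')$, with $x'\in[-1,1]^{n-1}$. The polynomial
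\[
w\mapsto w^{\deg q}\,q\bigl((w+w^{-1})/2\bigr)
\]
is bounded by $N^C$ on the unit disc and has modulus at least $c$ at zero. Apply the two-constants theorem to the arc corresponding to the first side of $B$, and to the segment corresponding to $J$. We obtain a fixed $\beta>0$ and points $\xi\in B$ and $z\in J\times\{z'\}$, depending on $N$, with
\[
|K(\xi)|\ge N^{-C},\qquad|\partial_1K(z)|\ge e^{\beta N}.
\]
Shift $\Phi$ so that $\Phi(y)=z$, and set
\[
\Phi_\delta=\Phi+\delta K_{(D+1)N,y}\,\mathbf e_1 .
\]
For $N\ge D$, the first component of its two-step prediction is
\[
\Pi_N\bigl[(\Phi_1+\delta K)\circ\Phi_\delta\bigr],
\]
where $\Phi_1$ is the first component of $\Phi$. This is a polynomial of degree at most $N+1$ in $\delta$.

The product of $(\partial_1K)\circ\Phi$ with any element of $\cP_N$ has degree at most $(D+1)N$. The reproducing property therefore shows that the coefficient of $\delta^2$ is
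\[
\partial_1K(z)\,K+O(N^C),
\]
uniformly on $\Omega$. The remainder comes from the second derivative of $\Phi_1$.

By Markov's inequality, some real $|\delta|\le e^{-\beta N/4}$ makes the prediction at $\xi$ at least $N^{-C}e^{\beta N/2}$ in modulus. This exceeds $H$ for large $N$, while $\Phi_\delta-\Phi\to0$ in $C^\infty$. Density follows.

Intersect over rational boxes $B$ and integers $H$. For every map in the intersection and every $H$, the open set
\[
\{\xi:\sup\nolimits_N|(\cK_N^2x)(\xi)|_\infty>H\}
\]
is dense in $\Omega$. Intersecting these sets over $H$ completes the proof.\hfill$\square$

\end{document}
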